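# Norm-Free Acceleration: Adapting to Unknown Layerwise Geometry at an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal first-order methods adapt to the smoothness of a convex objective, but they must be told the norm in which smoothness is measured. Trying several norms multiplies the number of gradient evaluations by the number of trials, which is exponential in the number of layers when each layer has its own norm and scale. We show that, with an exact first-order oracle, this multiplicative cost is unnecessary. Each layer is given a menu of norms. The right norm, Hölder exponent, smoothness constant, and distance to a minimizer are unknown and may differ between layers. A single deterministic method attains the accelerated rate of the best choice of all these quantities, up to an absolute constant, after a burn-in period. The burn-in is polynomial in the logarithm of the menu sizes and in a structural parameter that we call their rank. In particular, one method competes with every assignment of $\ell_p$ and Schatten-$p$ norms to the layers, with a burn-in that is polylogarithmic in the dimension. We also prove that a burn-in at least linear in the rank is necessary.

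## 1 Introduction

The speed of a first-order method depends on the norm that defines its steps. Gradient descent, sign descent, and Muon correspond to the Euclidean, $\ell_\infty$, and spectral norms (Bernstein and Newhouse, 2024). Recent optimizers assign a separate norm and scale to each layer of a model (Large et al., 2024; Pethick et al., 2025; Riabinin et al., 2025). A poor choice can worsen the convergence bound by a power of the dimension, and the best choice depends on the objective.

For convex objectives, the benefit of a good choice is well understood. Suppose that the gradient is $\nu$-Hölder with constant $L$ in a norm that is uniformly convex of power $q$, and that a minimizer lies within distance $D$. A tuned accelerated method then has error of order

$$
\frac{LD^{1+\nu}}{T^{\nu+(1+\nu)/q}} \tag{1}
$$

after $T$ oracle calls (Nemirovski and Nesterov, 1985). Universal methods do without $L$ and $\nu$ (Nesterov, 2015). Distance-adaptive methods also do without $D$ and a target accuracy, at the price of logarithmic factors (Ren et al., 2025). In these results the norm remains an input.

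We ask whether this input can be removed without losing more than a constant factor. Two natural approaches fall short. Running one method per norm divides the oracle budget among the runs. Online model selection lets the runs share their gradients, but it introduces a logarithmic factor in the number of choices (Foster et al., 2017). It also does not directly preserve acceleration, since an average of steps that are short in different norms need not be short in the relevant one.

We answer the question affirmatively. Our method keeps one mirror-descent sequence for each hypothesis about the geometry, and all sequences share two oracle calls per round. The first call supplies a gradient. The second tests a descent step. Either the step decreases the objective enough for almost all hypotheses to use that gradient, or it refutes a definite fraction of them.

**Contributions.**

1. **A shared oracle for many geometries.** We give a procedure that performs one epoch of an accelerated method of length $n$ for a whole list $\mathcal J$ of candidate geometries. If the list has rank $M$, it uses
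$$O\big(n+M^2\sqrt n\,\log|\mathcal J|\big)$$
oracle calls. The leading term does not depend on the list.

2. **The tuned rate in every layer.** For $B$ layers with unknown norms and parameters, we prove
$$
f(\hat x_T)-f^\star\le C\sum_{b=1}^B\frac{L_b(\Theta_bD_b)^{1+\nu_b}}{T^{\nu_b+(1+\nu_b)/q_b}}
$$
for all $T$ beyond an explicit burn-in. Here $\Theta_b$ is the uniform-convexity constant of the norm of layer $b$, and $C$ is absolute. To our knowledge, this is the first accelerated guarantee over a growing family of norms with no multiplicative overhead. It applies to all $\ell_p$ and Schatten-$p$ norms at once, and to positive combinations of given preconditioners.

3. **A lower bound on the burn-in.** We construct $M$ Euclidean norms for which every deterministic method has constant error after $M-2$ calls, even when $L$, $\nu$, and $D$ are known. Thus the burn-in cannot be polylogarithmic in the number of norms for general menus.

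These results concern oracle complexity. The arithmetic work per round grows with the number of candidates, which is exponential in $B$.

## 2 Problem Setup and Assumptions

Let $\mathcal E=\mathcal E_1\times\dots\times\mathcal E_B$ be a product of finite-dimensional real spaces, called layers. The case $B=1$ is allowed. We minimize a convex function $f:\mathcal E\to\mathbb R$ that has a minimizer $x^\star$, and we write $f^\star=f(x^\star)$. An oracle call at $x$ returns $f(x)$ and a subgradient. The starting point is $x_0=0$. The Bregman divergence of a convex differentiable function $\psi$ is
$$V_\psi(z',z)=\psi(z')-\psi(z)-\langle\nabla\psi(z),z'-z\rangle .$$

**Definition 2.1 (Geometry).** A geometry consists of a norm $\|\cdot\|$, a convex differentiable function $\psi$, an exponent $q\in[2,\infty)$, and a constant $\Theta\ge1$ such that, for all $z,z'$ in the unit ball,
$$
V_\psi(z,0)\le1,\qquad V_\psi(z',z)\ge\big(\|z'-z\|/\Theta\big)^q .
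$$
We also regard every norm as a geometry with $q=\infty$, $\Theta=2$, and $\psi=0$. In that case the second inequality is dropped and $1/q=0$.

Euclidean norms have $(q,\Theta)=(2,1)$. The $\ell_p$ and Schatten-$p$ norms have $(q,\Theta)=(p,2)$ for $p\ge2$, and $(q,\Theta)=(2,\sqrt{2/(p-1)})$ for $1<p<2$; see Appendix B.3.

**Definition 2.2 (Rank).** A finite family of norms $\{\|\cdot\|_j\}$ has rank at most $M$ if there are nonnegative functions $\varphi_1,\dots,\varphi_M$ and coefficients $c_{j,i}\ge0$ such that the dual norms satisfy
$$
\max_{i\le M}c_{j,i}\varphi_i(g)\le\|g\|_{j,*}\le\sum_{i\le M}c_{j,i}\varphi_i(g)\qquad\text{for all } j \text{ and } g. \tag{2}
$$

Any $K$ norms have rank at most $K$, and adding rescaled copies does not increase the rank. Families assembled from a few components can have a size that is exponential in their rank.

For each layer, the method receives a finite menu $\mathcal G_b$ of geometries of rank at most $M_b$, together with the coefficients in (2). It also receives a range parameter $\rho\ge16$. We set
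$$
M=\sum_{b=1}^BM_b,\qquad \Lambda=\sum_{b=1}^B\log\big(M\,|\mathcal G_b|\log\rho\big).
$$
The next two assumptions concern a selection $(\|\cdot\|_b,\psi_b,q_b,\Theta_b)\in\mathcal G_b$ that the method does not know.

**Assumption 2.3 (Layerwise Hölder smoothness).** There are $L_b\ge0$ and $\nu_b\in[0,1]$ such that, for all $y,s\in\mathcal E$ and $g\in\partial f(y)$,
$$
f(y+s)\le f(y)+\langle g,s\rangle+\sum_{b=1}^BL_b\|s_b\|_b^{1+\nu_b}.
$$

For $B=1$, this covers Lipschitz functions ($\nu=0$), smooth functions ($\nu=1$), and the Hölder classes between them.

**Assumption 2.4 (Distance range).** There are $D_b\in[1/\rho,\rho]$ with $\|x^\star_b\|_b\le D_b$ for every $b$.

The parameter $\rho$ enters only the burn-in, and only through $\log\log\rho$.

**What the method knows.** The guarantee holds simultaneously for every selection and all parameters satisfying the assumptions.

| Given to the method | Used only in the analysis |
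|---|---|
| The menus $\mathcal G_b$ | The selected norm of each layer |
| The range $\rho$ | The distances $D_b$ |
| The first-order oracle | The constants $L_b$, the exponents $\nu_b$, and the budget $T$ |

## 3 Shared-Oracle Descent for a List of Candidates

We begin with one epoch. Fix $n\ge1$ and put $\theta=1/n$.

**Candidates.** A candidate $j$ consists of a norm $|\cdot|_j$ on $\mathcal E$, a tolerance $\tau_j>0$, a compact convex set $Z_j\ni0$, and a convex differentiable function $\Psi_j$. We require that $V_j=V_{\Psi_j}$ satisfy, for all $z,z'\in Z_j$,
$$
V_j(z,0)\le n,\qquad V_j(z',z)\ge8\theta|z'-z|_j-\tfrac12,\qquad \theta|z|_j\le\frac{\sqrt n}{16}. \tag{3}
$$
These conditions do not involve $f$. The candidate is *correct* if $x^\star\in Z_j$ and
$$
f(y+s)\le f(y)+\langle g,s\rangle+\tau_j\qquad\text{for all } y\in\mathcal E,\ g\in\partial f(y),\ |s|_j\le1. \tag{4}
$$
Let $\mathcal J$ be a finite list of candidates whose norms have rank at most $M$, with coefficients $c_{j,i}$. We write $u_j(g)$ for a maximizer of $\langle g,u\rangle$ over $|u|_j\le1$.

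**Weights and trimming.** The method maintains weights $w_j\ge0$. Write $w(I)=\sum_{j\in I}w_j$ and $W=w(\mathcal J)$. For numbers $(X_j)_{j\in I}$ and $0<\eta\le w(I)$, the *upper $\eta$-quantile* is the largest $Q$ with $w\{j\in I:X_j\ge Q\}\ge\eta$. It satisfies $w\{j\in I:X_j>Q\}<\eta$.

Given $I$ with $w(I)>0$ and multipliers $\alpha_j>0$, let $Q_i$ be the upper $w(I)/(4M)$-quantile of $(\alpha_jc_{j,i})_{j\in I}$. Define
$$
\operatorname{Trim}(I,\alpha)=\{j\in I:\ \alpha_jc_{j,i}\le Q_i\text{ for all } i\le M\}.
$$
Trimming prevents a set of candidates of negligible weight from dominating an average. It can be done before the next gradient is known, and this is where the rank is used.

---

**Algorithm 1: Shared-Oracle Descent**

**Require:** a point $x$ with known value $f(x)$, the parameter $n$, and the list $\mathcal J$.

Set $\Gamma=3M\sqrt n$, $\lambda=1/(2M\Gamma)$, and $N=\lceil224n+192M^2\sqrt n\log|\mathcal J|\rceil$. Initialize $z_j=0$ and $w_j=1$ for all $j$. Repeat the following round $N$ times, stopping early if $W=0$.

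1. **Mix.** Let $r$ be the upper $W/2$-quantile of $(\tau_j)_{j\in\mathcal J}$. Set $\alpha_j=1/\max\{\tau_j,r\}$, $J=\operatorname{Trim}(\mathcal J,\alpha)$, and
$$v=\frac{\sum_{j\in J}w_j\alpha_jz_j}{\sum_{j\in J}w_j\alpha_j},\qquad y=(1-\theta)x+\theta v.$$
Query $f(y)$ and $g\in\partial f(y)$.

2. **Probe.** Let $H=\{j:|g|_{j,*}>8\tau_j\}$. If $w(H)<W/(16\Gamma)$, set $y'=y$ and go to Step 4. Otherwise let $Q$ be the upper $W/(16\Gamma)$-quantile of $(|g|_{j,*})_{j\in H}$, and set
$$H'=\{j\in H:|g|_{j,*}\ge Q\},\qquad \alpha_j'=\frac{Q}{4|g|_{j,*}},\qquad J'=\operatorname{Trim}(H',\alpha'),$$
$$y'=y-\frac1{w(J')}\sum_{j\in J'}w_j\alpha_j'u_j(g).$$
Query $f(y')$ and $g'\in\partial f(y')$.

3. **Refute.** If $f(y')>f(y)-Q/8$, the round *fails*. In this case put $\beta=f(y')-f(y)-\langle g,y'-y\rangle$, set $w_j\gets0$ for every $j$ with $|g-g'|_{j,*}>\tau_j+\beta$, and end the round.

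4. **Measure progress.** Let $x^+$ be a point of least value among $x,y,y'$. Set
$$a=\max\{f(x),f(y)\}-f(x^+),\qquad m_j=\max\{\tau_j,a\},\qquad \sigma=\max\{1,a/r\}.$$

5. **Update.** For $j\in J$ with $|g|_{j,*}\le8m_j$, define the loss
$$\ell_j=\frac{\alpha_j}{\sigma}\Big(\frac{m_j}{2}+\theta\langle g,z_j-v\rangle\Big)_+ .$$
Set $\ell_j=0$ for all other $j$. For every $j$ with $\ell_j>0$, update
$$w_j\gets w_je^{-\lambda\ell_j},\qquad z_j\gets\operatorname*{arg\,min}_{z\in Z_j}\Big\{\frac{\theta}{m_j}\langle g,z\rangle+V_j(z,z_j)\Big\},$$
breaking ties arbitrarily. Set $x\gets x^+$.

**Return** $x$.

---

**Theorem 3.1 (One epoch).** Algorithm 1 makes at most $2N$ oracle calls and never increases $f(x)$. For every correct candidate $j\in\mathcal J$,
$$
f(x_{\rm out})-f^\star\le\max\Big\{\frac{f(x_{\rm in})-f^\star}{4},\ 2n\tau_j\Big\}.
$$

Appendix A contains the proof, which compares two estimates. The total weight shrinks by a factor $1-\lambda/32$ in every round. A correct candidate loses only a limited amount of weight unless the objective gap decreases. The method never has to identify a correct candidate.

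## 4 Norm-Free Acceleration for Layerwise Smooth Functions

We now run epochs of doubling length. Query $g_0\in\partial f(0)$, and stop if $g_0=0$. For epoch $k\ge1$, let $n=2^k$ and $\theta=1/n$. The list $\mathcal J_k$ has one candidate for each choice of:

- a geometry $(\|\cdot\|_b,\psi_b,q_b,\Theta_b)\in\mathcal G_b$ for each layer;
- radii $R_b\in\{2^i:i\in\mathbb Z,\ |i|\le\lceil\log_2\rho\rceil\}$;
- powers of two $\mu_b\in[1/(4B),1]$ with $\sum_b\mu_b\le1$;
- an integer $l\in\{0,\dots,3k\}$.

With $\delta_b=\Theta_bn^{-1/q_b}$ and $h_b=16\theta\delta_bR_b$, the candidate is
$$
\begin{aligned}
|s|^2&=\sum_b\mu_b\frac{\|s_b\|_b^2}{h_b^2},& Z&=\{z:\|z_b\|_b\le R_b\text{ for all } b\},\\
\Psi(z)&=n\sum_b\mu_b\psi_b(z_b/R_b),\qquad& \tau&=2^{-l}\sum_bR_b\|g_{0,b}\|_{b,*}.
\end{aligned} \tag{5}
$$

---

**Algorithm 2: Norm-Free Acceleration**

**Require:** menus $\mathcal G_1,\dots,\mathcal G_B$ and range $\rho$.

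For $k=1,2,\dots$, let $x_k$ be the output of Algorithm 1 on $(x_{k-1},2^k,\mathcal J_k)$. After $T$ oracle calls, report as $\hat x_T$ the output of the last completed epoch, or $x_0$ if there is none.

---

**Theorem 4.1 (Rate of Norm-Free Acceleration).** There is an absolute constant $C$ with the following property. Let Assumptions 2.3 and 2.4 hold. Then, for every $T\ge CM^4\Lambda^2$,
$$
f(\hat x_T)-f^\star\le C\sum_{b=1}^B\frac{L_b(\Theta_bD_b)^{1+\nu_b}}{T^{\nu_b+(1+\nu_b)/q_b}} .
$$

The proof is in Appendix B. Each layer contributes its own tuned rate (1). For example, a smooth Euclidean layer contributes $L_bD_b^2/T^2$, a smooth spectral-norm layer contributes $L_bD_b^2/T$, and a nonsmooth Euclidean layer contributes $L_bD_b/\sqrt T$. The constant does not depend on $B$, the menus, or $\rho$.

In high dimension, the Euclidean rates are optimal even when all parameters are known (Nemirovski and Yudin, 1983). For minimization over $\ell_p$ and Schatten-$p$ balls, Guzmán and Nemirovski (2015) show that (1) is tight for fixed $p\in[2,\infty)$, and tight up to logarithms for the other values of $p$.

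Discretization extends the theorem to continuous families of norms.

**Corollary 4.2 (All $\ell_p$ and Schatten-$p$ norms).** Suppose that each layer is a space of matrices with at most $d$ entries, where $d\ge3$. Put $\kappa(p)=1$ for $p\ge2$ and $\kappa(p)=\min\{1/(p-1),\log d\}$ for $p<2$. There is a single method with the following guarantee. Let Assumptions 2.3 and 2.4 hold with an entrywise $\ell_{p_b}$ norm or a Schatten-$p_b$ norm in layer $b$, for any $p_b\in[1,\infty]$. Then
$$
f(\hat x_T)-f^\star\le C\sum_{b=1}^B\frac{L_b\big(\sqrt{\kappa(p_b)}\,D_b\big)^{1+\nu_b}}{T^{\nu_b+(1+\nu_b)/\max\{2,p_b\}}}
$$
for all $T\ge CB^6(\log d)^4\log^2(B\log d\,\log\rho)$, where $C$ is absolute.

**Corollary 4.3 (Combinations of preconditioners).** Let $B=1$, and let $P_1,\dots,P_M$ be positive semidefinite matrices with a positive definite sum. For $\omega\in[1/\rho,\rho]^M$, define $\|x\|_\omega^2=\langle x,(\sum_i\omega_iP_i)^{-1}x\rangle$. There is a single method such that, whenever Assumptions 2.3 and 2.4 hold for some $\|\cdot\|_\omega$,
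$$
f(\hat x_T)-f^\star\le\frac{CLD^{1+\nu}}{T^{(1+3\nu)/2}}\qquad\text{for all } T\ge CM^6(\log\log\rho)^2,
$$
where $C$ is absolute.

## 5 A Lower Bound for High-Rank Menus

The burn-in depends only logarithmically on the size of the menus, but polynomially on their rank. Some polynomial dependence on the rank is unavoidable.

**Theorem 5.1 (Necessity of a burn-in).** For every $M\ge2$, there is a menu of $M$ Euclidean norms on $\mathbb R^M$ with the following property. For every deterministic method making at most $M-2$ oracle calls, there is a convex differentiable $f$ for which the output satisfies
$$f(\hat x)-f^\star\ge\tfrac14 ,$$
although Assumptions 2.3 and 2.4 hold for a norm in the menu with $B=1$, $\nu=1$, $L=2$, and $D=1$.

If the norm were known, the error after this many calls would be $O(1/M^2)$. The construction is in Appendix C.

## 6 Related Work

**Universal and distance-adaptive methods.** Nesterov (2015) adapts to Hölder smoothness given a target accuracy. Ren et al. (2025) remove that input in the Euclidean norm. Their rate carries a factor $\log^2(eD/\bar r)$ for an initial guess $\bar r$, and their line search uses logarithmically many function values per iteration. They allow composite objectives and local smoothness, which we do not treat. For exact subgradients, Carmon and Hinder (2022) adapt to the distance with an overhead of order $\sqrt{\log\log}$ of its range. With stochastic gradients, such an overhead is necessary (Carmon and Hinder, 2024). Jiang et al. (2026) and Wu and Grimmer (2026) adapt to unknown growth conditions. These methods all work in a fixed norm.

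**Normalized steps in general norms.** Layerwise norms underlie the methods of Large et al. (2024), Pethick et al. (2025), and Riabinin et al. (2025), where the user selects them. For one arbitrary norm and known $L$, Demidovich et al. (2026) obtain $\widetilde O(LD^2/T)$ for star-convex functions. Their analysis compares the chosen step with a hidden radius that is never recovered. We make the same kind of comparison, with a hidden candidate that also specifies the norms and the smoothness.

**Model selection over norms.** Foster et al. (2017) and Cutkosky and Orabona (2018) give regret bounds that hold for many norms simultaneously. These yield rates of order $T^{-1/2}$, with logarithmic factors, for Lipschitz objectives. Lawrence et al. (2025) use validation to select among methods designed for different norms, with sample complexity as the measure of cost.

**Learning a preconditioner.** Ene et al. (2021) combine acceleration with coordinatewise adaptation when a bound on the domain is known. Kunstner et al. (2023) compete with the best diagonal preconditioner up to a dimension-dependent factor, and Gao et al. (2025) compete with the best scaling matrix asymptotically. The last two guarantees are not accelerated. Using the gradient at a rejected step to exclude preconditioners is an idea of Kunstner et al., and our refutation step is a version of it for general norms.

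**Proof techniques.** With one candidate, our epoch is a form of the coupling of gradient and mirror steps in Allen-Zhu and Orecchia (2017). The weight argument follows Littlestone and Warmuth (1994). Tilting an average by inverse scales appears in MetaGrad (van Erven and Koolen, 2016), and weighted medians are standard in noisy binary search (Horstein, 1963). The lower bound uses a resisting oracle with local smoothing, as in Guzmán and Nemirovski (2015).

## 7 Conclusion

For unconstrained convex minimization with an exact oracle, the norm, smoothness, and distance of every layer can be left unspecified at an additive cost in oracle calls. After a burn-in governed by the rank of the menus, one method has the tuned accelerated rate up to an absolute constant. We have not optimized the constants. The best power of the rank in the burn-in remains open, as does an implementation whose arithmetic cost is polynomial in the number of layers.

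## A Proofs for Shared-Oracle Descent

We first establish the property of trimming that the analysis needs. We then bound the total weight from above and the weight of a correct candidate from below. Within a round, $w_j$, $W$, $z_j$, and $x$ denote values at the start of the round, and a superscript $+$ denotes values at its end. In a failed round we set $x^+=x$ and $\ell_j=0$ for all $j$.

### A.1 Trimming

**Lemma A.1.** The set $I'=\operatorname{Trim}(I,\alpha)$ satisfies $w(I')\ge\frac34w(I)$. Moreover, for every $g$ and $t>0$,
$$
w\{j\in I:\alpha_j|g|_{j,*}>t\}<\frac{w(I)}{4M}\quad\Longrightarrow\quad \max_{j\in I'}\alpha_j|g|_{j,*}\le Mt .
$$

*Proof.* Each of the $M$ conditions defining $I'$ removes weight less than $w(I)/(4M)$. This gives the first claim.

Suppose that $\alpha_j|g|_{j,*}>Mt$ for some $j\in I'$. By the upper bound in (2), there is an $i$ with $\alpha_jc_{j,i}\varphi_i(g)>t$. Hence $Q_i\varphi_i(g)>t$. By the lower bound in (2), every $j'\in I$ with $\alpha_{j'}c_{j',i}\ge Q_i$ satisfies $\alpha_{j'}|g|_{j',*}>t$. These indices have total weight at least $w(I)/(4M)$. This proves the contrapositive of the second claim. ∎

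In particular, both averages in Algorithm 1 are well defined.

### A.2 Decrease of the total weight

**Lemma A.2 (Failed rounds).** In a failed round, the weights of correct candidates are unchanged and $W^+\le(1-\lambda/32)W$.

*Proof.* Let $j$ be correct and let $|s|_j\le1$. Convexity at $y$ and (4) at $y'$ give
$$
f(y)+\langle g,y'+s-y\rangle\le f(y'+s)\le f(y')+\langle g',s\rangle+\tau_j .
$$
Thus $\langle g-g',s\rangle\le\tau_j+\beta$. Taking the supremum over $s$ shows that $j$ is not refuted.

By construction, $\langle g,y-y'\rangle=Q/4$. Failure therefore implies $\beta>Q/8>0$. Convexity at $y'$ gives $\langle g-g',y-y'\rangle\ge\beta$. Put $X_j=\alpha_j'|g-g'|_{j,*}$ for $j\in H'$. Substituting the definition of $y'$ and using $|u_j(g)|_j\le1$, we obtain
$$
\sum_{j\in J'}w_jX_j\ge w(J')\beta. \tag{6}
$$

Let $F=\{j\in H':X_j>\beta/2\}$. Every $j\in H'$ satisfies $\alpha_j'\le1/4$ and $\alpha_j'\tau_j<Q/32<\beta/4$. If such a $j$ is not refuted, then $X_j\le\alpha_j'(\tau_j+\beta)<\beta/2$. Hence every member of $F$ is refuted.

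Suppose that $w(F)<w(H')/(4M)$. Lemma A.1 then gives $X_j\le M\beta/2$ on $J'$, so
$$
\sum_{j\in J'}w_jX_j\le\frac\beta2w(J')+\frac{M\beta}{2}w(F)\le\frac\beta2w(J')+\frac\beta8w(H')\le\frac{2\beta}{3}w(J').
$$
This contradicts (6). Therefore
$$
W-W^+\ge w(F)\ge\frac{w(H')}{4M}\ge\frac{W}{64M\Gamma}=\frac{\lambda W}{32}. \qquad ∎
$$

**Lemma A.3 (Other rounds).** In a round that does not fail, $W^+\le(1-\lambda/32)W$.

*Proof.* Let $A=\{j\in\mathcal J:|g|_{j,*}>8m_j\}$. Since $m_j\ge\tau_j$, we have $A\subseteq H$. If no probe was made, then $w(H)<W/(16\Gamma)$. If a probe was made, then $a\ge f(y)-f(y')\ge Q/8$, so $A\subseteq\{j\in H:|g|_{j,*}>Q\}$. In both cases,
$$
w(A)<\frac{W}{16\Gamma}<\frac W{4M}. \tag{7}
$$

Next,
$$
\alpha_jm_j=\frac{\max\{\tau_j,a\}}{\max\{\tau_j,r\}}\le\sigma\qquad\text{for all } j. \tag{8}
$$
If $a\ge r$, equality holds whenever $\tau_j\le r$. If $a<r$, equality holds whenever $\tau_j\ge r$. Each of the sets $\{\tau_j\le r\}$ and $\{\tau_j\ge r\}$ has weight at least $W/2$, so each meets $J$ in weight at least $W/4$. Consequently,
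$$
\sum_{j\in J}w_j\frac{\alpha_jm_j}{\sigma}\ge\frac W4,\qquad \sum_{j\in J}w_j\alpha_j\ge\frac W{4r}. \tag{9}
$$

For $j\in J$, define
$$\xi_j=\frac{\alpha_j}{\sigma}\Big(\frac{m_j}2+\theta\langle g,z_j-v\rangle\Big).$$
The definition of $v$ gives $\sum_{j\in J}w_j\alpha_j(z_j-v)=0$. Hence (9) implies $\sum_{j\in J}w_j\xi_j\ge W/8$.

We now bound each $\xi_j$. By (8), any $j$ with $\alpha_j|g|_{j,*}>8\sigma$ belongs to $A$. Lemma A.1 and (7) therefore give $\alpha_j|g|_{j,*}\le8M\sigma$ for all $j\in J$. The last condition in (3) yields
$$
\alpha_j\theta|\langle g,z_j\rangle|\le\tfrac12M\sigma\sqrt n\qquad(j\in J).
$$
Averaging and using (9), we get $\theta|\langle g,v\rangle|\le2rM\sigma\sqrt n$. Since $\alpha_j\le1/r$, it follows that
$$\xi_j\le\tfrac12+\tfrac52M\sqrt n\le\Gamma\qquad(j\in J).$$

The loss $\ell_j$ equals $(\xi_j)_+$ on $J\setminus A$ and is zero elsewhere. Thus $0\le\lambda\ell_j\le1$, and
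$$
\sum_jw_j\ell_j\ge\sum_{j\in J}w_j\xi_j-\Gamma w(A)\ge\frac W{16}.
$$
The inequality $e^{-t}\le1-t/2$ on $[0,1]$ completes the proof. ∎

### A.3 Loss of a correct candidate

Write $\Delta=f(x)-f^\star$. Call a round *fast* if $f(x)-f(x^+)>\theta\Delta/2$.

**Lemma A.4.** Suppose that $x^\star\in Z_j$ and $\tau_j\le\theta\Delta/2$. Then
$$
\ell_j\le V_j(x^\star,z_j)-V_j(x^\star,z_j^+)+2\cdot\mathbf 1\{\text{the round is fast}\}.
$$

*Proof.* If $\ell_j=0$, then $z_j^+=z_j$ and the claim holds. Assume that $\ell_j>0$, and put $\gamma=\theta g/m_j$. By Step 5, $|\gamma|_{j,*}\le8\theta$. The optimality condition of the mirror step and the three-point identity give
$$
\langle\gamma,z_j^+-x^\star\rangle\le V_j(x^\star,z_j)-V_j(x^\star,z_j^+)-V_j(z_j^+,z_j).
$$
The second condition in (3) gives $\langle\gamma,z_j-z_j^+\rangle\le V_j(z_j^+,z_j)+1/2$. By (8), $\ell_j\le1/2+\langle\gamma,z_j-v\rangle$. Combining these inequalities,
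$$
\ell_j\le V_j(x^\star,z_j)-V_j(x^\star,z_j^+)+1-\langle\gamma,v-x^\star\rangle. \tag{10}
$$

Let $a_x=f(x)-f(x^+)\ge0$ and $a_y=f(y)-f(x^+)\ge0$, so that $m_j=\max\{\tau_j,a_x,a_y\}$. By the definition of $y$ and convexity,
$$
\begin{aligned}
\theta\langle g,v-x^\star\rangle&=(1-\theta)\langle g,y-x\rangle+\theta\langle g,y-x^\star\rangle\\
&\ge f(y)-f(x)+\theta\Delta=a_y-a_x+\theta\Delta .
\end{aligned}
$$
The right-hand side is always at least $-m_j$. If the round is not fast, it is at least $a_y+\theta\Delta/2\ge m_j$. Thus $\langle\gamma,v-x^\star\rangle\ge-1$ in a fast round, and $\langle\gamma,v-x^\star\rangle\ge1$ otherwise. Substituting in (10) proves the lemma. ∎

### A.4 Proof of Theorem 3.1

The number of calls and the monotonicity of $f(x)$ are immediate. Let $j$ be correct. Its weight stays positive by Lemma A.2, so all $N$ rounds are executed.

Suppose that the claimed bound fails. By monotonicity, $\Delta>2n\tau_j$ in every round, so Lemma A.4 applies throughout. Let $N_{\rm f}$ be the number of fast rounds. Each multiplies the gap by at most $1-\theta/2$. Since the final gap exceeds a quarter of the initial gap,
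$$N_{\rm f}<2n\log4<3n.$$
Summing Lemma A.4 and using $V_j(x^\star,0)\le n$, we find that the total loss of $j$ is at most $n+2N_{\rm f}<7n$.

At the end of the epoch, Lemmas A.2 and A.3 therefore give
$$
e^{-7\lambda n}<w_j\le W\le|\mathcal J|\,e^{-\lambda N/32}.
$$
Since $1/\lambda=6M^2\sqrt n$, this implies $N<224n+192M^2\sqrt n\log|\mathcal J|$, contrary to the definition of $N$. ∎

## B Proofs for Norm-Free Acceleration

If $g_0=0$, the starting point is optimal. We assume from now on that $g_0\ne0$.

### B.1 The candidate lists

**Lemma B.1 (Admissibility).** Every candidate in $\mathcal J_k$ satisfies (3). The list has rank at most $M$, and $\log|\mathcal J_k|\le4\Lambda+\log(3k+1)$.

*Proof.* We have $V_\Psi(z',z)=n\sum_b\mu_bV_{\psi_b}(z_b'/R_b,z_b/R_b)$. The first condition in (3) follows from $\sum_b\mu_b\le1$.

For the second condition, let $t_b=\|z_b'-z_b\|_b/(\delta_bR_b)$. If $q_b<\infty$, then
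$$nV_{\psi_b}(z_b'/R_b,z_b/R_b)\ge t_b^{q_b}\ge t_b^2-1.$$
If $q_b=\infty$, then $\delta_b=2$ and $t_b\le1$, so the left-hand side is again at least $t_b^2-1$. Put $t=(\sum_b\mu_bt_b^2)^{1/2}=16\theta|z'-z|$. Then
$$V_\Psi(z',z)\ge\max\{0,t^2-1\}\ge\frac{t-1}2=8\theta|z'-z|-\frac12 .$$

For the third condition, note that $\delta_b\ge n^{-1/2}$. Hence $|z|^2\le\sum_b\mu_b(16\theta\delta_b)^{-2}\le n(16\theta)^{-2}$ for $z\in Z$.

The dual norm $|g|_*$ is the Euclidean length of the vector with entries $h_b\mu_b^{-1/2}\|g_b\|_{b,*}$. It lies between the largest entry and the sum of the entries. Thus (2) holds with the $M$ functions supplied by the layers, after multiplying the coefficients of layer $b$ by $h_b\mu_b^{-1/2}$.

Finally, each layer has at most $4\log\rho$ choices of $R_b$ and at most $3+\log_2B\le3M$ choices of $\mu_b$. Therefore
$$\log|\mathcal J_k|\le\Lambda+B\log12+\log(3k+1).$$
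Every summand of $\Lambda$ is at least $1$, so $B\log12\le3\Lambda$. ∎

Fix a selection satisfying Assumptions 2.3 and 2.4. Let $R_b$ be the power of two in $[D_b,2D_b)$. Define
$$
e_b=\nu_b+\frac{1+\nu_b}{q_b}\in[0,2],\qquad \varepsilon_k=32\sum_bL_b(16\Theta_bR_b)^{1+\nu_b}\,2^{-ke_b},\qquad \Delta_k=f(x_k)-f^\star .
$$

**Lemma B.2 (Existence of a correct candidate).** We have $\Delta_0\le\varepsilon_0$. If $k\ge1$ and $\varepsilon_k<\Delta_0$, then $\mathcal J_k$ contains a correct candidate with $2^{k+1}\tau\le\varepsilon_k$.

*Proof.* Let $S=\sum_bL_bR_b^{1+\nu_b}$ and $G=\sum_bR_b\|g_{0,b}\|_{b,*}>0$. Assumption 2.3 at $x^\star$, with the subgradient $0$, gives $\Delta_0\le S\le\varepsilon_0$. Convexity gives $\Delta_0\le G$. Choose $s$ with $\|s_b\|_b\le R_b$ and $\langle g_0,s\rangle=-G$. Assumption 2.3 at $0$ then gives $f^\star\le f(0)-G+S$, so $G\le2S$.

Let $n=2^k$ and $h_b=16\Theta_bR_bn^{-1-1/q_b}$, as in (5). Put $U_b=L_bh_b^{1+\nu_b}$ and $U=\sum_bU_b$. Then $\varepsilon_k=32nU$. Since $h_b\ge16R_bn^{-3/2}$,
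$$
U\ge\frac{16S}{n^3}\ge\frac{8G}{n^3}>0,\qquad 16U\le\varepsilon_k<\Delta_0\le G .
$$
Hence the interval $[8U,16U)$ contains a number $\tau=2^{-l}G$ with $l\in\{0,\dots,3k\}$. It satisfies $2n\tau\le\varepsilon_k$.

Let $\mu_b$ be the largest power of two not exceeding $U_b/(2U)+1/(2B)$. Then $\sum_b\mu_b\le1$, $\mu_b\ge1/(4B)$, and $U_b\le4U\mu_b$. These choices define a candidate in $\mathcal J_k$ with $x^\star\in Z$.

If $|s|\le1$ and $t_b=\|s_b\|_b/h_b$, then $\sum_b\mu_bt_b^2\le1$. Therefore
$$
\sum_bL_b\|s_b\|_b^{1+\nu_b}=\sum_bU_bt_b^{1+\nu_b}\le4U\sum_b\mu_b(1+t_b^2)\le8U\le\tau .
$$
Assumption 2.3 now gives (4). ∎

### B.2 Proof of Theorem 4.1

We show by induction that $\Delta_k\le\varepsilon_k$. The case $k=0$ is part of Lemma B.2. Let $k\ge1$. If $\varepsilon_k\ge\Delta_0$, the claim follows from monotonicity. Otherwise, Theorem 3.1 and Lemmas B.1 and B.2 give
$$\Delta_k\le\max\{\varepsilon_{k-1}/4,\ \varepsilon_k\}=\varepsilon_k,$$
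where the equality uses $e_b\le2$. Since $R_b<2D_b$, we conclude that
$$
\Delta_k\le2^{15}\sum_bL_b(\Theta_bD_b)^{1+\nu_b}\,2^{-ke_b}. \tag{11}
$$

It remains to count oracle calls. Let $k\ge0$ be the last epoch completed within $T$ calls, and put $n=2^k$. If $n\ge T$, then (11) proves the theorem. Suppose that $n<T$. Epoch $k+1$ is not completed within $T$ calls. Summing the epoch lengths as geometric series and using Lemma B.1, we get
$$
T\le C_1\Big(n+M^2\sqrt T\big(\Lambda+\log\log(16T)\big)\Big)
$$
for an absolute constant $C_1\ge1$.

Set $t=\sqrt T/M^2$. The hypothesis on $T$ gives $t\ge\sqrt C\,\Lambda\ge\sqrt C\max\{1,\log M\}$. In particular, $\log(16T)=\log16+2\log t+4\log M\le9t$. Thus
$$
T\le C_1n+C_1T\,\frac{\Lambda+\log(9t)}{t}\le C_1n+\frac T2
$$
when $C$ is a sufficiently large absolute constant. Hence $n\ge T/(2C_1)$. Substituting in (11), and using $e_b\le2$ once more, proves the theorem. ∎

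### B.3 Proofs of the corollaries

We use two published inequalities, both valid for $\ell_p$ and Schatten-$p$ norms. For $2\le p<\infty$, the Clarkson–McCarthy inequality (McCarthy, 1967) states that
$$
\|z\|_p^p+\|z'\|_p^p\ge2\Big\|\frac{z+z'}2\Big\|_p^p+2\Big\|\frac{z-z'}2\Big\|_p^p .
$$
For $1<p\le2$, the inequality of Ball et al. (1994) gives
$$
\|z\|_p^2+\|z'\|_p^2\ge2\Big\|\frac{z+z'}2\Big\|_p^2+2(p-1)\Big\|\frac{z-z'}2\Big\|_p^2 .
$$
Every convex differentiable $\psi$ satisfies $V_\psi(z',z)\ge\psi(z)+\psi(z')-2\psi((z+z')/2)$. Taking $\psi=\|\cdot\|_p^{\max\{2,p\}}$ gives the values of $(q,\Theta)$ listed after Definition 2.1.

*Proof of Corollary 4.2.* Let $K=2\lceil\log d\rceil$. In each layer, take the menu of entrywise and Schatten norms with exponents $p'$ satisfying $1/p'\in\{1/K,\dots,(K-1)/K\}$. This menu has size and rank at most $2K$, and it includes $p'=2$.

For any $p\in[1,\infty]$, there is such a $p'$ between $p$ and $2$ with $|1/p-1/p'|\le1/K$. The corresponding norms differ by a factor of at most $d^{1/K}<2$. Thus the assumptions hold for the menu norms with $4L_b$, $2D_b$, and $2\rho$ in place of $L_b$, $D_b$, and $\rho$. The menu geometry has $q\le\max\{2,p\}$ and $\Theta=O(\sqrt{\kappa(p)})$.

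Finally, $M=O(B\log d)$ and $\Lambda=O(B\log(B\log d\,\log\rho))$. Theorem 4.1 gives the result. ∎

*Proof of Corollary 4.3.* Round each $\omega_i$ up to a power of two. This decreases the norm by a factor of at most $\sqrt2$, so the assumptions remain valid with $2L$ in place of $L$. The rounded norms form a Euclidean menu of size at most $(4\log\rho)^M$. They satisfy (2) with $\varphi_i(g)=\langle g,P_ig\rangle^{1/2}$ and $c_{\omega,i}=\sqrt{\omega_i}$. Hence the rank is at most $M$ and $\Lambda=O(M\log\log\rho)$. Apply Theorem 4.1 with $q=2$ and $\Theta=1$. ∎

## C Proof of the Lower Bound

### C.1 The functions and the menu

Let $\zeta=1/(4M^2)$, and let $\chi$ be a smooth even probability density supported in $[-\zeta/4,\zeta/4]^M$. For a permutation $\pi$ of $\{1,\dots,M\}$, define
$$
H_\pi(x)=M\max\Big\{0,\ \max_{1\le t\le M-1}\big(x_{\pi(t)}-t\zeta\big)\Big\},\qquad f_\pi(x)=\Big(\sum_ix_i-1\Big)^2+(H_\pi*\chi)(x).
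$$
The convolution is convex and smooth, and it does not depend on the coordinate $x_{\pi(M)}$. By Jensen's inequality, it is at least $H_\pi\ge0$. Its gradient is Lipschitz in the standard Euclidean norm with constant $K=M\int\|\nabla\chi\|_2$, which does not depend on $\pi$. The menu is
$$
\|x\|_j^2=x_j^2+\Big(M+\frac K4\Big)\sum_{i\ne j}x_i^2,\qquad j=1,\dots,M .
$$

**Lemma C.1.** Let $j=\pi(M)$. Then $f_\pi$ has minimum value $0$, and it satisfies Assumptions 2.3 and 2.4 in $\|\cdot\|_j$ with $\nu=1$, $L=2$, and $D=1$.

*Proof.* For all $y$ and $s$,
$$
f_\pi(y+s)-f_\pi(y)-\langle\nabla f_\pi(y),s\rangle\le\Big(\sum_is_i\Big)^2+\frac K2\sum_{i\ne j}s_i^2\le2\|s\|_j^2 .
$$
Let $x^\star$ be the $j$th standard basis vector. The function $H_\pi$ vanishes within $\ell_\infty$-distance $\zeta/4$ of $x^\star$. Hence $f_\pi(x^\star)=0$, and $\|x^\star\|_j=1$. ∎

### C.2 Proof of Theorem 5.1

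Treat the output as a final query. By padding, we may assume that there are exactly $M-1$ queries $x^1,\dots,x^{M-1}$. At query $t$, choose $\pi(t)$ to maximize $x^t_i$ over the indices $i$ that have not yet been used.

For any completion of the permutation and any $t'>t$,
$$
x^t_{\pi(t')}-t'\zeta\le x^t_{\pi(t)}-t\zeta-\zeta .
$$
Within $\ell_\infty$-distance $\zeta/2$ of $x^t$, the terms with $t'>t$ therefore do not affect $H_\pi$. It follows that, within distance $\zeta/4$ of $x^t$, the function $f_\pi$ depends only on $\pi(1),\dots,\pi(t)$. The oracle can thus answer query $t$ consistently with every completion. After the last query, assign the remaining index to $\pi(M)$.

Consider any query $x^t$. If $\sum_ix^t_i\le1/2$, the quadratic term gives $f_\pi(x^t)\ge1/4$. Otherwise, the largest coordinate of $x^t$ exceeds $1/(2M)$. By the choice of $\pi(t)$, this largest value is attained at one of $\pi(1),\dots,\pi(t)$. Hence
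$$
f_\pi(x^t)\ge H_\pi(x^t)\ge M\Big(\frac1{2M}-M\zeta\Big)=\frac14 .
$$
This applies in particular to the output. Together with Lemma C.1, it proves the theorem. ∎
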